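# A Short Proof of the FPTAS for Quickest Multicommodity Flows with Inflow-Dependent Transit Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall, Langkau, and Skutella gave a fully polynomial time approximation scheme (FPTAS) for the quickest multicommodity flow problem with bounded cost when the transit time of an arc is a non-decreasing function of its inflow rate. We give a short, self-contained proof of this theorem. As in their work, flow may wait at nodes, no cycle has negative cost, and the transit time functions can be inverted efficiently. We relax the problem to a linear program that records only the time slots in which flow enters and leaves each arc. A solution is split into finitely many parcels, which are scheduled by one explicit formula. A counting argument shows that the schedule is feasible.

**Key Words.** Flows over time, Approximation schemes, Inflow-dependent transit times.

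## 1. Introduction

In a flow over time, the rate at which flow enters an arc may change from moment to moment, and the flow needs some time to reach the other end. The quickest multicommodity flow problem asks how soon given demands can be met within a given budget. We study the model in which an arc becomes slower when it is fed at a higher rate.

*Earlier work on constant transit times.* Ford and Fulkerson [5] reduce flows over time to static flows in a time-expanded network, whose size is pseudopolynomial. With several commodities the quickest flow problem is NP-hard, and if waiting at nodes is forbidden it has no FPTAS unless P = NP [6]. When waiting is allowed, Fleischer and Skutella [3], [4] obtain an FPTAS from a time-expanded network with a coarse time step. They control the rounding error by smoothing the flow on each path over a longer interval. This method remains in use, for example for flows with losses [2].

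*Earlier work on inflow-dependent transit times.* Carey and Subrahmanian [1] model such arcs by giving them several copies of different lengths in a time-expanded network. Köhler, Langkau, and Skutella [9] give a constant-factor approximation for one commodity. Hall, Langkau, and Skutella [7] show that this case is already strongly NP-hard. Their main result [7, Theorem 2] is an FPTAS for many commodities and bounded cost.

We know of no proof of that theorem that departs from theirs. It passes through three auxiliary "bow graphs" and a relaxed class of flows over time on them. An optimal flow is decomposed into paths with arbitrary real waiting times, smoothed, moved to a graph with longer arcs, scaled down, and stretched in time. A separate buffering argument converts relaxed flows into genuine ones. The search for the time horizon starts from a $(2+\varepsilon)$-approximation, which rests on length-bounded flows and on bounds from [9].

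*Contribution of this paper.* We reprove the FPTAS in the same setting: waiting is allowed, no cycle has negative cost, and the transit time functions can be inverted efficiently (see Section 2). The only outside results we use are static flow decomposition and polynomial time linear programming.

The simplification comes from reversing the direction of the argument. In [7] the linear program is pessimistic about time, and the hard part is to transform an unknown measurable flow until it fits that program. Our program is optimistic: it even lets flow cross several arcs within one time slot. Every flow over time then gives a solution directly, with the same horizon and cost (Section 3). What remains is to schedule a finite list of paths. A single rule, formula (7) in Section 4, does this, and it accounts for both the rounding of time and the dependence on inflow.

As a result, the bow graphs, the relaxed flows over time, the decomposition of a measurable flow, and the buffering and time-scaling lemmas all disappear. So does the preliminary approximation algorithm, since crude bounds suffice to start the search. Our linear program has the same order of size as that of [7], and we claim no gain in running time.

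Several ingredients are not ours. The coarse time step comes from [3] and [4]. Constraint (4) below is a form of the coupling constraint of [7], whose network is related to that of [1]. Letting different rates take turns on an arc and reserving two time steps per arc are also ideas of [7]. Our staggered parcels are a discrete version of the smoothing of Fleischer and Skutella, who, as far as we recall, also apply it to computed solutions for constant transit times. The parcels can equally be seen as a fractional version of the random initial delays used in packet routing [11].

## 2. Preliminaries

Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ arcs. Arc $e$ has a capacity $u_e>0$ and a non-decreasing transit time function $\tau_e:[0,u_e]\to\mathbb R_{\ge0}$. Commodity $i\in\{1,\dots,k\}$ has a source $s_i$, a sink $t_i\ne s_i$, a demand $d_i>0$, and a cost $c_{e,i}$ per unit of flow on arc $e$. The budget is $C$. Capacities, demands, costs, and the budget are rational.

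We assume that no directed cycle has negative cost for any commodity, as is the case when costs are non-negative. This is also implicit in [7], where cycles are removed in the proof of Lemma 5.

### 2.1. Flows with Inflow-Dependent Transit Times

A *flow over time* with horizon $T$ consists of measurable inflow rates $f_{e,i}:[0,T)\to\mathbb R_{\ge0}$ with $f_e:=\sum_i f_{e,i}\le u_e$. Flow that enters $e$ at time $\theta$ reaches the head of $e$ at time
$$\alpha_e(\theta):=\theta+\tau_e(f_e(\theta)),$$
and we require $\alpha_e(\theta)<T$ whenever $f_e(\theta)>0$. Let $\delta^-(v)$ and $\delta^+(v)$ be the sets of arcs into and out of $v$. The stock of commodity $i$ at node $v$ at time $\xi$ is
$$B_{v,i}(\xi):=\sum_{e\in\delta^-(v)}\int_{\{\theta:\,\alpha_e(\theta)\le\xi\}}f_{e,i}(\theta)\,d\theta\;-\sum_{e\in\delta^+(v)}\int_0^\xi f_{e,i}(\theta)\,d\theta .$$
We call $f$ *feasible* if its cost $\sum_{e,i}c_{e,i}\int_0^Tf_{e,i}(\theta)\,d\theta$ is at most $C$ and, for every $i$,
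$$B_{v,i}(\xi)\ge0\qquad\text{for all } v\ne s_i\text{ and }\xi\in[0,T],\tag{1}$$
$$B_{t_i,i}(T)=d_i,\qquad B_{v,i}(T)=0\quad\text{for all }v\notin\{s_i,t_i\}.\tag{2}$$
A feasible flow, extended by zero, is feasible for every larger horizon. Let $T^*$ be the infimum of the horizons of feasible flows.

### 2.2. Access to the Transit Times

An algorithm needs some way of reading the functions $\tau_e$. We take them to be left-continuous, as in [7, Observation 4]. For $z>0$, the largest rate at which $e$ can be crossed within time $z$ is then
$$r_e(z):=\max\{x\in[0,u_e]:\tau_e(x)\le z\},$$
where $\max\emptyset:=0$. We assume that for rational $z$ this number is rational and computable in polynomial time. The construction of the step functions in [7] needs the same kind of access. The input also contains an integer $\bar\tau\ge\max_e\tau_e(u_e)$.

These assumptions hold, for instance, for left-continuous piecewise linear functions given by rational data. Remark 1 shows that approximate values of $r_e$ suffice and that left-continuity can be dropped.

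### 2.3. Static Flows

We use two standard facts.

- A static $s$–$t$-flow of value $d>0$ in a graph with $\mu$ arcs is a positive combination of at most $\mu$ simple $s$–$t$-paths and directed cycles, in which the path weights sum to $d$. Such a decomposition can be found in polynomial time [10, Chapter 8].
- In polynomial time one can find a solution of a rational system of linear inequalities or decide that none exists [8].

## 3. The Slot Graph

Fix $\varepsilon\in(0,1]$ with $1/\varepsilon$ integral, and a rational $T>0$. Put
$$M:=2n/\varepsilon,\qquad N:=2n/\varepsilon^2,\qquad \Delta:=T/N .$$
The intervals $I_p:=[p\Delta,(p+1)\Delta)$, $p=0,\dots,N-1$, are called *slots*.

The *slot graph* $H$ has a node $(v,p)$ for every $v\in V$ and every slot $I_p$. It has two kinds of arcs.

- A *holdover arc* leads from $(v,p)$ to $(v,p+1)$ for each $p<N-1$.
- For $e=(v,w)\in E$ and $0\le p\le q<N$, a *transit arc* $a=(e,p,q)$ leads from $(v,p)$ to $(w,q)$. Its *rate* is $r_a:=r_e\big((q-p+1)\Delta\big)$. Transit arcs of rate zero are omitted.

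Since (1) imposes no condition at the source, we route commodity $i$ in the graph $H_i$ obtained from $H$ by merging all copies of $s_i$ into one node, again called $s_i$.

### 3.1. A Linear Relaxation

Feeding $x$ units of flow into an arc at rate $r$ occupies its entrance for time $x/r$. In each slot the entrance is available for time $\Delta$. This suggests the following system $\mathrm{LP}(T)$, with a variable $x_{a,i}\ge0$ for every arc $a$ of $H$ and every commodity $i$:
$$x_{\cdot,i}\text{ is a static flow of value }d_i\text{ from }s_i\text{ to }(t_i,N-1)\text{ in }H_i\quad\text{for all }i,\tag{3}$$
$$\sum_{q}\ \sum_i\frac{x_{(e,p,q),i}}{r_{(e,p,q)}}\le\Delta\quad\text{for all }e\text{ and }p,\tag{4}$$
$$\sum_{(e,p,q)}\ \sum_i c_{e,i}\,x_{(e,p,q),i}\le C.\tag{5}$$
Sums involving $(e,p,q)$ always run over the transit arcs present in $H$.

**LEMMA 1.** *If there is a feasible flow over time with horizon $T$, then $\mathrm{LP}(T)$ has a solution.*

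PROOF. Let $f$ be such a flow. For $a=(e,p,q)$ with $0\le p\le q<N$, define
$$\Theta_a:=\{\theta\in I_p: f_e(\theta)>0,\ \alpha_e(\theta)\in I_q\},\qquad x_{a,i}:=\int_{\Theta_a}f_{e,i}(\theta)\,d\theta .$$
For fixed $e$, the measurable sets $\Theta_a$ partition $\{\theta:f_e(\theta)>0\}$. Thus $x$ has the same cost as $f$, which gives (5).

If $\theta\in\Theta_a$, then $\tau_e(f_e(\theta))<(q-p+1)\Delta$. Hence $a$ is present in $H$ and $f_e(\theta)\le r_a$. It follows that $\sum_i x_{a,i}/r_a$ is at most the measure of $\Theta_a$. For fixed $e$ and $p$ these sets are disjoint subsets of $I_p$, which gives (4).

For (3), fix $i$ and $v\ne s_i$. Let $b_p$ be the flow of commodity $i$ on transit arcs entering $(v,0),\dots,(v,p)$, minus its flow on transit arcs leaving these nodes. This is the amount that reaches $v$ strictly before time $(p+1)\Delta$, minus the amount that leaves $v$ before that time. By (1),
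$$b_p=\lim_{\xi\uparrow(p+1)\Delta}B_{v,i}(\xi)\ge0 .$$
Moreover $b_{N-1}=B_{v,i}(T)$, because all flow arrives before time $T$. For $p<N-1$, put $b_p$ units on the holdover arc leaving $(v,p)$. Then flow is conserved at these nodes, and the net inflow at $(v,N-1)$ is $B_{v,i}(T)$. Put no flow of commodity $i$ on the holdover arcs at $s_i$. Now (2) gives (3). □

## 4. The Approximation Scheme

We now turn any solution of $\mathrm{LP}(T)$ into a feasible flow over time whose horizon is only slightly larger than $T$.

### 4.1. Routes and Parcels

A *route* for commodity $i$ is a sequence of transit arcs $a_j=(e_j,p_j,q_j)$, $j=1,\dots,h$, such that $e_1,\dots,e_h$ is a simple $s_i$–$t_i$-path in $G$ and $q_j\le p_{j+1}$ for all $j<h$. In particular, $h<n$. The cost of the route is $\sum_jc_{e_j,i}$.

**LEMMA 2.** *From a solution of $\mathrm{LP}(T)$ one can compute, in polynomial time, routes $R$ with weights $y_R>0$ such that the weights of commodity $i$ sum to $d_i$, the total weighted cost is at most $C$, and*
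$$\sum_q\ \sum_{R\ni(e,p,q)}\frac{y_R}{r_{(e,p,q)}}\le\Delta\quad\text{for all }e\text{ and }p.\tag{6}$$

PROOF. Decompose each $x_{\cdot,i}$ into simple paths and cycles of $H_i$, and discard the cycles. A path never returns to the merged node $s_i$, so the slot index never decreases along it. Its transit arcs describe an $s_i$–$t_i$-walk in $G$. Delete closed subwalks until this walk is simple. The transit arcs that remain form a route, which inherits the weight of the path.

We have only removed flow, so (4) implies (6). Every removed piece corresponds to a closed walk in $G$ and therefore has non-negative cost. Hence (5) gives the cost bound. □

Split each route $R$ into $M$ *parcels* of size $y_R/M$, numbered $\ell=0,\dots,M-1$. Put $\Lambda:=(1+\varepsilon)\Delta$, and call the time interval $[\rho\Lambda,(\rho+1)\Lambda)$ *round* $\rho$. The *parcel schedule* is given by the following rule, where $a_j=(e_j,p_j,q_j)$ is the $j$th arc of $R$:
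$$\text{parcel }\ell\text{ of }R\text{ is fed into }e_j\text{ at rate }r_{a_j}\text{ in round }\;p_j+2j+\ell.\tag{7}$$
This takes time $y_R/(Mr_{a_j})$. Parcels that share an arc and a round are fed one after another, in any order, in consecutive half-open intervals starting at the beginning of the round. Between arcs, parcels wait at nodes.

The term $2j$ gives a parcel two spare rounds per arc. On its own, this shift could move the traffic of many slots into the same round. The term $\ell$ prevents an overload by spreading each route over $M$ rounds.

### 4.2. The Algorithm and Its Running Time

Define
$$L:=\frac{d_1}{\sum_e u_e},\qquad U:=\sum_i\sum_e\Big(\frac{d_i}{u_e}+\bar\tau\Big).$$
At most $T\sum_eu_e$ units of flow can enter arcs within time $T$, so $L\le T^*$.

If any feasible flow $f$ exists, then there is one with horizon $U$. Indeed, the totals $\int f_{e,i}$ form a static $s_i$–$t_i$-flow of value $d_i$. As there are no negative cycles, sending all of commodity $i$ along a cheapest simple path costs no more. Doing this at full capacity, one commodity at a time and one arc at a time, takes time at most $U$.

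> **Algorithm**
>
> 1. Try $T=L,\ (1+\varepsilon)L,\ (1+\varepsilon)^2L,\dots$ until $\mathrm{LP}(T)$ has a solution. If some $T\ge U$ fails, stop and report that the instance is infeasible.
> 2. Compute weighted routes as in Lemma 2.
> 3. Output the parcel schedule (7).

Step 1 tries $O(1+\varepsilon^{-1}\log(U/L))$ values of $T$, each of polynomial encoding length. Each linear program has $O(k(mN^2+nN))$ variables, and the same bound holds for the number of routes. A route contributes at most $M$ parcels to any arc of $G$. The output therefore consists of piecewise constant functions with polynomially many rational breakpoints. The total running time is polynomial in the input size and $1/\varepsilon$.

### 4.3. Analysis of the Algorithm

**LEMMA 3.** *For weighted routes as in Lemma 2, the parcel schedule is a feasible flow over time with horizon $(1+\varepsilon)^3T$.*

PROOF. *No round is overloaded.* Fix an arc $e$ and a round $\rho$. A route uses $e$ at most once. If its $j$th arc is $(e,p,q)$, then only the parcel with number $\ell=\rho-p-2j$ can be fed into $e$ in round $\rho$. Such a parcel exists only if $0\le\ell<M$. Since $1\le j<n$, this forces
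$$\rho-M-2n<p\le\rho .$$
There are $M+2n$ integers $p$ in this range. By (6), the total feeding time on $e$ in round $\rho$ is at most
$$\sum_{\rho-M-2n<p\le\rho}\ \sum_q\ \sum_{R\ni(e,p,q)}\frac{y_R}{M\,r_{(e,p,q)}}\;\le\;\frac{M+2n}{M}\,\Delta\;=\;\Lambda .$$
So every parcel is fed within its round, and no two parcels are fed into the same arc at the same time.

*No parcel is late.* While a parcel is being fed into $e_j$, the total inflow rate of $e_j$ is therefore exactly $r_{a_j}\le u_{e_j}$. By the definition of $r_{a_j}$, its transit time is at most
$$(q_j-p_j+1)\Delta\le(q_j-p_j+1)\Lambda .$$
All of the parcel enters $e_j$ before time $(p_j+2j+\ell+1)\Lambda$. Hence all of it reaches the head of $e_j$ before time
$$\big(q_j+2(j+1)+\ell\big)\Lambda.\tag{8}$$
If $j<h$, then $q_j\le p_{j+1}$, so (8) is no later than the start of the round in which the parcel is fed into $e_{j+1}$. Thus a parcel arrives completely at each intermediate node before any of it leaves, which proves (1). For every $j$, the time (8) is at most
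$$(N+2n+M)\Lambda=(1+\varepsilon^2+\varepsilon)(1+\varepsilon)T\le(1+\varepsilon)^3T .$$
By then every parcel has reached its sink. The parcels of commodity $i$ have total size $d_i$, which proves (2). The cost of the flow is the weighted cost of the routes, which is at most $C$. □

**THEOREM 1.** *In the setting of Section 2 (waiting allowed, no negative cycles, transit times accessible as in Section 2.2), the quickest multicommodity flow problem with inflow-dependent transit times and bounded cost has an FPTAS. That is, for every rational $\eta>0$, in time polynomial in the input size and $1/\eta$, one can either compute a flow over time that meets all demands at cost at most $C$ with horizon at most $(1+\eta)T^*$, or correctly report that no feasible flow exists.*

PROOF. Run the algorithm with $\varepsilon:=1/\lceil15/\eta\rceil$. Its running time was bounded in Section 4.2. If the instance is feasible, then by Lemma 1 the system $\mathrm{LP}(T)$ has a solution for every $T\ge U$. A report of infeasibility is therefore correct.

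Otherwise, let $T$ be the value found in step 1. If $T=L$, then $T\le T^*$. If $T>L$, then $\mathrm{LP}(T/(1+\varepsilon))$ has no solution, and Lemma 1 gives $T/(1+\varepsilon)\le T^*$. In both cases, Lemma 3 shows that the output is feasible with horizon at most
$$(1+\varepsilon)^4T^*\le(1+15\varepsilon)T^*\le(1+\eta)T^*.\qquad\square$$

REMARK 1 (approximate rates). Neither left-continuity nor exact inversion is essential. Suppose that, in time polynomial in the input size, the encoding length of $z$, and $1/\varepsilon$, we can compute a rational $r_e(z)\in[0,u_e]$ with two properties:

- if $r_e(z)>0$, then $\tau_e(r_e(z))\le z$;
- if $\tau_e(x)\le z$, then $x\le(1+\varepsilon)r_e(z)$.

Replace the right-hand sides of (4) and (6) by $(1+\varepsilon)\Delta$, and put $\Lambda:=(1+\varepsilon)^2\Delta$. The second property gives Lemma 1, and the first gives the transit time bound in Lemma 3. The horizon grows by one more factor of $1+\varepsilon$.

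REMARK 2 (several terminals). A footnote in [7] mentions commodities with several sources and sinks. Here a source $v$ holds a supply $\sigma_{v,i}$ from time zero, and (1) reads $B_{v,i}(\xi)\ge-\sigma_{v,i}$ at that node. To cover this case, merge no nodes of $H$. In (3), place each supply at $(v,0)$ and each demand at $(v,N-1)$. In Lemma 1, add $\sigma_{v,i}$ to the holdover flows at $v$.

The static flow now decomposes into cycles and source–sink paths. Lemmas 2 and 3 preserve the endpoints and weight of every such path, so their proofs apply unchanged. In Section 4.2, let $d_i$ be the total supply of commodity $i$. Multiply $U$ by $n+m$, since a cheapest uncapacitated transshipment needs at most that many paths per commodity.
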